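\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PEW}{\textsc{Possible Egalitarian Welfare}}
\newcommand{\NUW}{\textsc{Necessary Utilitarian Welfare}}

\title{Welfare of Sequential Allocation with Few Surplus Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential allocation, $n$ agents with additive utilities pick from $m$
indivisible items in an order chosen by a chair. Deciding whether the chair can
reach a given egalitarian welfare is easy for $m=n$ and strongly NP-complete for
$m\geq 2n$. Aziz, Kalinowski, Walsh and Xia asked what happens in between. For
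unrestricted and for balanced policies, we give randomized algorithms which, up
to polynomial factors, take time $4^{m-n}$ for unary utilities and $64^{m-n}$ for
utilities in binary. A surplus $m-n=O(\log n)$ can thus be handled in randomized
polynomial time. This order of growth is optimal unless \textsc{Clique} has a
randomized fixed-parameter algorithm. For recursively balanced and balanced
alternating policies, the problem is instead W[2]-hard in the surplus. For all
four classes it is NP-complete with surplus at most $n^{\varepsilon}$, for any
fixed $\varepsilon>0$. We also show that necessary utilitarian welfare over all
policies is coNP-complete, and that deciding whether some recursively balanced
policy gives a Pareto efficient allocation is $\Sigma_2^p$-complete for two
agents with utilities in binary.
\end{abstract}

\section{Introduction}

Offices, projects and houses are often only a little more plentiful than the
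people who want them. Most people then receive a single item, and the few spare
items can compensate those who would otherwise do badly. One way to run such an
allocation is to announce a sequence of turns, called a policy, and let each agent
in turn take a favourite remaining item. How hard is it to choose a policy that
treats the worst off agent well? And how does the difficulty grow with the number
of spare items?

Aziz, Kalinowski, Walsh and Xia (2015) studied the welfare that is possible or
necessary under four classes of policies. Their Theorem~2 shows that \PEW{} is
strongly NP-complete for $n$ agents and $m\geq 2n$ items. They solve the case $m=n$
by matching, and leave the range in between open. We call $k=m-n$ the
{\em surplus}.

Two algorithms are already available in this range. One can guess all bundles with
more than one item and match the remaining agents, in time $m^{O(k)}$. Lim, Neoh
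and Teh (2026) use this method for generalized mean welfare with few surplus items.
It is polynomial only for constant $k$. Alternatively, inclusion--exclusion over
the items takes time $2^m$, up to a polynomial factor (Bj\"orklund, Husfeldt and
Koivisto 2009). By comparison, our main result is a randomized algorithm whose
running time is $2^{O(k)}$ times a fixed polynomial, for unrestricted and for
balanced policies. The obstacle is that we do not know which agents should receive
several items. An agent who could be satisfied with one item may have to give it up
and take two others, displacing two more agents, and so on. We show that all agents
and items covered by a matching can nevertheless be eliminated by an algebraic
change of variables.

This gives randomized polynomial time up to a surplus of $O(\log n)$. We prove that
any faster (computable) growth would give a randomized fixed-parameter algorithm
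for \textsc{Clique}, and that NP-completeness already holds at surplus
$n^\varepsilon$. For the two classes of policies that proceed in rounds, the answer
is different: the problem is W[2]-hard in $k$, so the threshold is at constant
surplus unless $\mathrm{FPT}=\mathrm{W[2]}$.

Along the way, we answer two more questions left by Aziz {\it et al.} The one
missing entry in their table of results, \NUW{} over all policies, is
coNP-complete. Deciding whether a recursively balanced policy can return a Pareto
efficient allocation is $\Sigma_2^p$-complete when utilities are written in binary.

\section{Welfare and efficiency}

Let $N$ be the set of $n$ agents and $M$ the set of $m$ items. Agent $i$ has a
non-negative integer utility $u_i(g)$ for item $g$, and
$u_i(B)=\sum_{g\in B}u_i(g)$ for a bundle $B$. Each agent ranks the items by
utility, with a fixed rule for ties, and always picks the highest ranked item that
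remains. The egalitarian welfare of an allocation is the least utility of an agent,
and the utilitarian welfare is the sum. An allocation is {\em Pareto efficient} if
no other allocation is better for some agent and worse for none.

A policy is {\em balanced} if all agents have equally many turns. It is
{\em recursively balanced} if it consists of rounds, each an ordering of $N$, and
{\em balanced alternating} if moreover each round reverses the one before. For these
three classes, we follow Aziz {\it et al.} in adding worthless dummy items until
there are $n\lceil m/n\rceil$ items. Dummies are ranked last and are not counted in
$m$.

We pass from allocations to policies by the familiar trading cycle argument
(Shapley and Scarf 1974; Brams and King 2005).

\begin{mylemma}\label{policy}
Given a partition $(B_i)$ of a set of items, we can find in polynomial time a policy
for these items with the following property. For every agent $i$, there is a
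bijection from $B_i$ to the items picked by $i$ that maps each item to one that $i$
ranks at least as high.
\end{mylemma}
\myproof
Let each remaining item point to the favourite remaining item of its owner. There is
a cycle $g_1\to\cdots\to g_r\to g_{r+1}=g_1$, possibly a loop. Give the next $r$ turns
to the owners of $g_1,\ldots,g_r$. Their favourites are distinct, so the owner of
$g_j$ picks $g_{j+1}$. Map $g_j$ to $g_{j+1}$, remove the items of the cycle, and
repeat.
\myqed

\section{Possible and necessary welfare}

We consider the following problems for a fixed class of policies.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\PEW

{\bf Input:} agents, items, utilities and an integer target $t$.

{\bf Question:} Does some policy in the class give every agent utility at least $t$?

\medskip
\NUW

{\bf Input:} as above.

{\bf Question:} Do all policies in the class give total utility at least $t$?
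\end{minipage}}
\end{center}

Numbers are in binary unless we say otherwise, and $O^*$ hides a factor polynomial
in the input length. A problem with parameter $h$ is in FPT if it can be solved in
time $O^*(f(h))$ for a computable $f$. With the solution size as parameter,
\textsc{Clique} is W[1]-complete and \textsc{Hitting Set} is W[2]-complete (Downey
and Fellows 1999). Both are NP-complete, as is \textsc{Set Cover}. A {\em growth
function} is a computable, non-decreasing and unbounded function
$\lambda:\mathbb N\to\mathbb N$.

In the egalitarian problem we may suppose $t\geq1$ and $m\geq n$, as the answer is
otherwise immediate. Put $c=m$ if all policies are allowed, and $c=\lceil m/n\rceil$
for balanced policies. A bundle $B\subseteq M$ is {\em acceptable} to agent $i$ if
$|B|\leq c$ and $u_i(B)\geq t$. A {\em solution} consists of pairwise disjoint
acceptable bundles, one for each agent. Let $\nu$ be the size of a maximum matching
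in the graph that joins $i$ to $g$ whenever $u_i(g)\geq t$.

\begin{remark}\label{solution}
For all policies and for balanced policies, welfare $t$ is possible iff there is a
solution, and a solution yields a policy in polynomial time. If there is a solution,
then $m-\nu\leq 2k$.
\end{remark}
\myproof
The outcome of a successful policy, without its dummies, is a solution. Conversely,
extend a solution to a partition of all items and apply Lemma~\ref{policy}. In the
balanced case, include the dummies and fill every bundle to size $c$. Finally, no
bundle in a solution is empty, so at most $k$ bundles have two or more items. The
others form a matching, and so $\nu\geq n-k$.
\myqed

\section{All possible policies}

Our main result is that the exponential cost can be confined to the items that a
maximum matching leaves over.

\begin{mytheorem}\label{main}
The \PEW{} problem over all policies has randomized algorithms that use
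\begin{enumerate}
\item[(a)] time $O^*(2^{m-\nu}\,t)$ and space $O^*(t)$;
\item[(b)] time $O^*(8^{m-\nu})$.
\end{enumerate}
Their running times are also bounded by $O^*(4^{m-n}\,t)$ and $O^*(64^{m-n})$
respectively. They always reject a no-instance. On a yes-instance, they return a
suitable policy with probability at least $2/3$.
\end{mytheorem}
\myproof
We look for a solution, and the argument works for any size limit $1\leq c\leq m$.
Compute a maximum matching $\mu$. Let $N_1$ and $M_1$ be the agents and items that
it covers, and put $L=M\setminus M_1$ and $\ell=|L|=m-\nu$. If $\ell>2k$, we reject
by Remark~\ref{solution}. It therefore suffices to prove the bounds in terms of
$\ell$.

\medskip\noindent{\em Step 1: an algebraic test.}
Let $\F$ be a field of characteristic two with $9m\leq|\F|<18m$. For a set $X$ of
items, consider the commutative algebra
\[
A_X=\F[y_g:g\in X]\,/\,(y_g^2:g\in X).
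\]
The monomials $y_S=\prod_{g\in S}y_g$ with $S\subseteq X$ form a basis. Those with
$S\neq\emptyset$ span an ideal $I_X$, and $I_X^{|X|+1}=0$. Squaring is additive in
characteristic two, so every element of $I_X$ has square zero. Hence any
substitution of elements of $I_Y$ for the variables of $A_X$ defines an algebra
homomorphism $A_X\to A_Y$.

For each agent $i$, let
\[
f_i=\sum_{B\text{ acceptable to }i}x_{i,B}\,y_B\ \in I_M .
\]
For (a), we take $x_{i,B}=\prod_{g\in B}x_{i,g}$ with independent uniformly random
$x_{i,g}\in\F$. For (b), the $x_{i,B}$ are themselves independent and uniform. Let
$C$ be the $N_1\times M_1$ matrix whose $(i,g)$ entry is the coefficient of $y_g$ in
$f_i$. We test whether
\begin{equation}\label{test}
\det C\neq0\qquad\text{and}\qquad\prod_{i\in N}f_i\neq0 .
\end{equation}

The coefficient of $y_S$ in $\prod_i f_i$ is the sum of $\prod_i x_{i,B_i}$ over all
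solutions $(B_i)$ with union $S$. If there is no solution, the test therefore fails.
If there is one, then some such coefficient is a non-zero polynomial of degree at
most $m$ in the random variables, since different solutions give different
monomials. Likewise $\det C$ has degree at most $m$, and is a non-zero polynomial
because it contains the monomial of $\mu$. A non-zero polynomial of degree $d$
vanishes at a uniformly random point with probability at most $d/|\F|$ (Schwartz
1980; Zippel 1979). Thus (\ref{test}) holds with probability at least $7/9$.

\medskip\noindent{\em Step 2: eliminating the matching.}
Suppose that $C$ is invertible. We solve the equations $f_i=0$, $i\in N_1$, for the
vector of variables $\mathbf y=(y_g)_{g\in M_1}$. Write
\[
(f_i)_{i\in N_1}=C\mathbf y+H(\mathbf y),
\]
suppressing the dependence of $H$ on the variables of $L$. Every monomial of $H$ is
a single variable of $L$ or has degree at least two. Define vectors with entries in
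$I_L$ by
\begin{equation}\label{iterate}
\mathbf z^{0}=0,\qquad \mathbf z^{j+1}=C^{-1}H(\mathbf z^{j}).
\end{equation}
Let $j\geq 1$. If the factors of a product of two or more elements of $I_L$ are
changed by elements of $I_L^j$, the product changes by an element of $I_L^{j+1}$.
So, for vectors with entries in $I_L$, the congruence
$\mathbf z\equiv\mathbf z'\pmod{I_L^j}$ implies
$H(\mathbf z)\equiv H(\mathbf z')\pmod{I_L^{j+1}}$. By induction,
$\mathbf z^{j+1}\equiv\mathbf z^{j}\pmod{I_L^{j+1}}$ for all $j\geq0$, and hence
$\mathbf z^{\ell+1}=\mathbf z^{\ell}$.

Let $\varphi:A_M\to A_L$ substitute $\mathbf z^\ell$ for $\mathbf y$ and fix the
variables of $L$. As $C\mathbf z^\ell=H(\mathbf z^\ell)$ and the characteristic is
two, $\varphi(f_i)=0$ for all $i\in N_1$. Put $w=\prod_{i\in N\setminus N_1}f_i$. We
claim that
\begin{equation}\label{key}
\prod_{i\in N}f_i\neq0\text{ in }A_M
\quad\Longleftrightarrow\quad
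\varphi(w)\neq0\text{ in }A_L .
\end{equation}

To see this, let $\alpha:A_M\to A_M$ send $y_{\mu(i)}$ to $f_i$ for $i\in N_1$, and
fix the variables of $L$. The linear map that $\alpha$ induces on $I_M/I_M^2$ is
block triangular. Up to reordering, its diagonal blocks are $C$ and the identity, so
it is onto. Since $I_M^j/I_M^{j+1}$ is spanned by products of $j$ variables, the map
induced on this quotient is onto as well. As $I_M^{m+1}=0$, it follows that $\alpha$
is onto. The dimension is finite, so $\alpha$ is an automorphism.

Write $w=\alpha(w')$. Then $\prod_{i\in N}f_i=\alpha(y_{M_1}w')$, which is non-zero
iff $y_{M_1}w'\neq0$. This happens iff $w'$ has a non-zero term with no variable of
$M_1$. But $\varphi\circ\alpha$ sends the variables of $M_1$ to zero and fixes the
others. So the sum of these terms is $\varphi(\alpha(w'))=\varphi(w)$, which proves
(\ref{key}).

It remains to test $\varphi(w)$, which lies in an algebra of dimension only $2^\ell$.

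\medskip\noindent{\em Step 3: the computation for (a).}
As an ordinary multilinear polynomial, $f_i$ has an arithmetic circuit of size
$O(m^2t)$. Indeed, for each triple $(p,b,s)$, compute the sum of
$\prod_{g\in B}x_{i,g}y_g$ over the $b$-element subsets $B$ of the first $p$ items
with $\min\{u_i(B),t\}=s$. Each such sum contributes to two sums for $p+1$, according
to whether the next item is taken. Then $f_i$ is the total of the sums for $(m,b,t)$
with $b\leq c$. Composing these circuits as in (\ref{iterate}) gives a circuit of
size $O^*(t)$ for a polynomial $Q\in\F[y_g:g\in L]$ whose image in $A_L$ is
$\varphi(w)$.

Let $Q_S$ be the coefficient of $y_S$ in $Q$. Choose independent uniform $r_g\in\F$
and put $Q'=Q\prod_{g\in L}(1+r_gy_g)$. The coefficient of $y_L$ in $Q'$ is
\[
\sum_{S\subseteq L}Q_S\prod_{g\in L\setminus S}r_g .
\]
It is zero if $\varphi(w)=0$, and otherwise is zero with probability at most $1/9$.
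We accept iff $C$ is invertible and this coefficient is non-zero. To compute it,
evaluate $Q'$ in $\F[\xi]/(\xi^{\ell+1})$ at $y_g=a_g\xi$ for every
$a\in\{0,1\}^L$, and add up the coefficients of $\xi^\ell$. The monomial $y_L$ is
counted once. Every other monomial of degree $\ell$ omits a variable, so it is
counted an even number of times and cancels. This takes time $O^*(2^\ell t)$ and
space $O^*(t)$.

\medskip\noindent{\em Step 4: the computation for (b).}
Now $t$ may be huge, and there are too many coefficients $x_{i,B}$ to write down. We
draw those of the single items, which determine $C$. Let $f_i^+$ be the part of $f_i$
with $|B|\geq2$. To compute (\ref{iterate}) and $\varphi(w)$, we need the value of
each $f_i^+$ at no more than $\ell+1$ points, each of which assigns an element of
$I_L$ to every item. We generate these values on demand, with exactly the
distribution they would have if all coefficients had been drawn in advance.

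Consider the $j$th request for agent $i$. Let $e_g\in (A_L)^j$ list the elements
assigned to item $g$ in the first $j$ requests for this agent. Put
$e_B=\prod_{g\in B}e_g$, multiplying componentwise, and
\[
W=\operatorname{span}\{e_B: B\text{ acceptable to }i,\ |B|\geq2\}.
\]
The list of the first $j$ answers is $\sum_B x_{i,B}e_B$, a linear function of the
coefficients of $f_i^+$ with image $W$. Every request is determined by the
coefficients of single items and the earlier answers. Conditioning on this history
imposes linear equations on the remaining coefficients, and each equation involves
only one agent. Thus the coefficients of $f_i^+$ are uniform among those consistent
with its $j-1$ earlier answers. The next answer is therefore the last component of a
uniformly random element of $W$ whose first $j-1$ components are those answers. Given
a spanning set of $W$, we can sample it by Gaussian elimination.

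We find a small spanning set by the method of weighted representative families (Fomin
{\it et al.}\ 2016). Let $D=j2^\ell$ be the dimension of $(A_L)^j$. We compute
families $\mathcal R(p,b)$, each consisting of at most $D$ subsets of size $b$ of the
first $p$ items, such that every subset $B$ of size $b$ of these items satisfies
\begin{equation}\label{represent}
e_B\in\operatorname{span}\{e_{B'}:B'\in\mathcal R(p,b),\ u_i(B')\geq u_i(B)\}.
\end{equation}
Start with $\mathcal R(p,0)=\{\emptyset\}$, and with $\mathcal R(0,b)$ empty for
$b>0$. The family
\[
\mathcal R(p-1,b)\ \cup\ \{B\cup\{p\}:B\in\mathcal R(p-1,b-1)\}
\]
has property (\ref{represent}) for $(p,b)$. This is because multiplication by $e_p$
is linear, and adding item $p$ raises the utility of every bundle by the same amount.
Scan this family in order of non-increasing utility, and keep a bundle iff its vector
is independent of those already kept. This preserves (\ref{represent}) and leaves at
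most $D$ bundles. In the end, the acceptable members of the families $\mathcal R(m,b)$
with $2\leq b\leq c$ give a spanning set of $W$. Each family needs $O(D)$
multiplications in $(A_L)^j$ and one Gaussian elimination, and so time $O^*(D^3)$.
The total is $O^*(8^\ell)$.

\medskip\noindent{\em Step 5: finding the policy.}
Suppose the instance is accepted. Go through the pairs $(i,g)\notin\mu$, set $u_i(g)$
to zero, and undo the change if the new instance is rejected. Throughout, $\mu$
remains a maximum matching, so $\ell$ does not change. Repeating each test
$O(\log(2m))$ times makes all answers, including the first, correct with probability
at least $2/3$.

In that event, the final instance has a solution $(B_i)$, whose bundles we may take to
be inclusion-minimal. Let $E_i$ consist of the items $g$ with $(i,g)\notin\mu$ for
which $u_i(g)$ is still positive. Then $E_i\subseteq B_i$, since for
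$g\in E_i\setminus B_i$ this solution would have allowed us to set $u_i(g)$ to zero. A
minimal bundle contains no worthless item, and if it contains $\mu(i)$ then it contains
nothing else. Hence $B_i=E_i$ if $E_i\neq\emptyset$, and $B_i=\{\mu(i)\}$ otherwise.
We read off these bundles, check that they form a solution, and apply
Remark~\ref{solution} with the original utilities.
\myqed

In particular, the problem is in RP when $m\leq n+O(\log n)$, even with utilities in
binary. Binary search on $t$ finds a policy of maximum egalitarian welfare with bounded
error. This takes time $O^*(64^{m-n})$, or time $O^*(4^{m-n})$ and polynomial space if
utilities are in unary.

For the lower bounds, we use chains of agents who displace one another from items of
their own. Such chains also appear in the work of Chakrabarty, Chuzhoy and Khanna
(2009).

\begin{mylemma}\label{path}
Consider an acyclic directed multigraph with a source $a$ and a sink $z\neq a$, in
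which some arcs carry a label from a set $U$. We can construct in polynomial time an
instance with utilities in $\{0,1,2\}$, $t=2$, $m=n+|U|$ and $\nu\geq n-1$, with the
following properties. If some path from $a$ to $z$ repeats no label, there are
disjoint bundles of at most two items that give every agent utility $2$. Otherwise,
every allocation has egalitarian welfare at most $1$.
\end{mylemma}
\myproof
The agents are the arcs and the vertices other than $z$. The items are the arcs, the
vertices other than $a$, and the labels. Every agent except $a$ thus has an item of its
own, which it values at $2$. A vertex also values each outgoing arc at $2$. An
unlabelled arc values its head at $2$. A labelled arc values its head and its label at
$1$ each. All other utilities are zero.

Given a path with no repeated label, each of its vertices other than $z$ takes the next
arc, and each of its arcs takes its head and its label, if any. All other agents keep
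their own items. Conversely, suppose that every agent has utility at least $2$. Agent
$a$ holds an outgoing arc. The agent of this arc has lost its own item, so it holds its
head and its label, if any. Unless the head is $z$, its agent has lost its own item and
holds an outgoing arc. As the graph is acyclic, continuing gives a path to $z$. The
labels on this path are held by different agents, so they are distinct.
\myqed

By {\em padding} an instance, we mean adding pairs of a new agent and a new item. The
agent values this item at $2$, and all other new utilities are zero. Padding changes
neither the surplus nor the two conclusions of Lemma~\ref{path}.

\begin{mytheorem}\label{lower}
Consider \PEW{} over all policies, with utilities in $\{0,1,2\}$ and $t=2$.
\begin{enumerate}
\item[(a)] For every fixed $\varepsilon>0$, it is NP-complete when
$m\leq n+n^\varepsilon$.
\item[(b)] Let $\lambda$ be a growth function. If it is solvable in polynomial time
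when $m\leq n+\lambda(n)\log_2 n$, then $\mathrm{FPT}=\mathrm{W[1]}$. A bounded-error
polynomial time algorithm would give a bounded-error fixed-parameter algorithm for
\textsc{Clique}.
\end{enumerate}
\end{mytheorem}
\myproof
A policy certifies a yes-instance. For hardness, we ask whether a graph on $q\geq2$
vertices has a clique of size $h$, where $2\leq h\leq q$. We use the standard encoding
of equality by disjointness. Name the vertices by distinct strings of
$b=\lceil\log_2q\rceil$ bits. Let $U$ consist of the tuples $(i,j,p,\beta)$ with
distinct $i,j\in[h]$, $p\in[b]$ and $\beta\in\{0,1\}$. For a vertex $v$, put
\[
X_{ij}(v)=\{(i,j,p,v_p):p\in[b]\},\qquad
Y_{ij}(v)=\{(i,j,p,1-v_p):p\in[b]\}.
\]
Then $X_{ij}(v)$ and $Y_{ij}(v')$ are disjoint iff $v=v'$.

We join $a$ to $z$ by a series of stages, each consisting of parallel paths. For each
$i\in[h]$, there is a stage with one path for every vertex $v$, whose arcs carry the
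labels in $\bigcup_{j\neq i}X_{ij}(v)$, once each. For each pair $i<j$, there is a
stage with one path for every ordered pair $(v,v')$ of adjacent vertices, whose arcs
carry the labels in $Y_{ij}(v)\cup Y_{ji}(v')$, once each. Suppose a path from $a$ to
$z$ chooses $v^i$ in stage $i$. It repeats no label iff it chooses $(v^i,v^j)$ in the
stage of every pair $i<j$. So there is such a path iff there is a clique of size $h$.
Lemma~\ref{path} gives in polynomial time an equivalent instance with surplus
\[
|U|=2h(h-1)b\leq 4h^2\log_2q .
\]

For (a), pad until $n\geq|U|^{1/\varepsilon}$. For (b), compute an $n_h$ with
$\lambda(n_h)\geq4h^2$, and pad until $n\geq\max\{q,n_h\}$. The surplus is then at most
$\lambda(n)\log_2n$, and the assumed algorithm runs in time polynomial in $q+n_h$.
\myqed

The same bounds apply to approximating the maximum welfare within any factor below $2$,
as this distinguishes welfare $2$ from welfare $1$. There is also an obstacle to
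lowering the base in the first bound of Theorem~\ref{main}(a).

\begin{remark}\label{cover}
Let $0<\varepsilon<1$. An $O^*((2-\varepsilon)^{m-\nu})$ algorithm for \PEW{} over all
policies, even for utilities in $\{0,1,2\}$, would solve \textsc{Set Cover} on a
universe $U$, with sets of unrestricted size, in time $O^*((2-\varepsilon)^{|U|})$.
\end{remark}
\myproof
Let the sets be $S_1,\ldots,S_q$ and the budget be $h\in[q]$. Besides $a$ and $z$, take
vertices $(j,i,p)$ with $j\in[q]$, $i\in[h]$ and $0\leq p\leq|U|$. For each $e\in S_j$,
add an arc $(j,i,p)\to(j,i,p+1)$ labelled $e$. Add unlabelled arcs $a\to(j,1,0)$,
$(j,i,p)\to(j',i+1,p)$ and $(j,i,|U|)\to z$. A path from $a$ to $z$ lists $|U|$ elements
drawn from at most $h$ sets. It can avoid repetition iff $h$ sets cover $U$.
Lemma~\ref{path} gives an instance with $m-\nu\leq|U|+1$.
\myqed

We next fill the missing entry in the table of Aziz {\it et al.} The answer depends on
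how many different utility values are allowed.

\begin{mytheorem}\label{necessary}
Fix a set $\Lambda$ of non-negative integers from which all utilities are drawn. The
\NUW{} problem over all policies is solvable in polynomial time if $|\Lambda|\leq2$, and
is coNP-complete if $|\Lambda|\geq3$.
\end{mytheorem}
\myproof
Subtracting $d$ from every utility preserves all rankings and lowers the welfare of
every policy by $dm$. So we may suppose that the least value used is zero.

Suppose the values are $0$ and $\gamma$, and let $P_i$ be the set of items that $i$
values at $\gamma$. Giving all turns to $i$ yields welfare $\gamma|P_i|$. Conversely,
if $i$ is the first to pick at utility zero, then all of $P_i$ has already been picked
at utility $\gamma$. If nobody does, the welfare is $\gamma m$. The minimum welfare is
thus $\gamma\min_i|P_i|$.

Now take values $0<\beta<\gamma$. A policy certifies a no-instance. We reduce from
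\textsc{Set Cover} with universe $U$, sets $S_1,\ldots,S_q$ and budget $h\leq q$. Put
$R=\gamma h+1$ and $\tau=\beta R|U|+\gamma h$. The items are $R$ copies of each element,
one key for each set, and $\tau+1$ fillers. Agent $0$ values every copy at $\gamma$.
Agent $j\in[q]$ values key $j$ at $\gamma$, and values the copies of elements of $S_j$
and all fillers at $\beta$. The other utilities are zero, and ties favour copies over
fillers. We claim that some policy has welfare at most $\tau$ iff $h$ sets cover $U$.
The target $t=\tau+1$ then completes the reduction.

Given a cover, let each of its agents pick its key and then the remaining copies of its
elements. Agent $0$ picks everything else at utility zero. The welfare is at most $\tau$.

Conversely, suppose the welfare is at most $\tau$. Then some pick has utility zero, and
at most $\tau$ picks precede the first such pick. A filler remains at that point, so the
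picker is agent $0$. Hence all copies were picked earlier, each at utility at least
$\beta$. If agent $0$ took all copies of some element, the welfare would be at least
$\beta R|U|+R(\gamma-\beta)>\tau$. So the agents $j\in[q]$ who picked a copy form a cover
$J$. When such an agent picked a copy, key $j$ was already gone. It had been picked at
positive utility, and thus by $j$. The welfare is therefore at least
$\beta R|U|+\gamma|J|$, which gives $|J|\leq h$.
\myqed

Hardness persists without ties if we allow more values. Multiply the utilities and the
target by $m^2$, and add $m-r$ to each agent's utility for its item of rank $r$. The
rankings are unchanged, and the added terms contribute less than $m^2$ to the welfare.

\section{Balanced policies}

Requiring equally many turns only limits the size of a bundle. It does not move the
threshold for egalitarian welfare.

\begin{mytheorem}\label{balanced}
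Theorems~\ref{main} and~\ref{lower} also hold for balanced policies.
\end{mytheorem}
\myproof
Use the proof of Theorem~\ref{main} with $c=\lceil m/n\rceil$. The instances in
Theorem~\ref{lower} have $m>n$, and so $c\geq2$. By Lemma~\ref{path}, they have a
solution with this size limit whenever any allocation has egalitarian welfare at least
$2$. Remark~\ref{solution} then applies.
\myqed

\section{Recursively balanced policies}

Rounds impose a constraint of a different kind. An item can be saved for the second
round only if every agent passes over it in the first. This makes the problem hard in
the surplus. The upper bound below is the usual combination of guessing and matching.

\begin{mytheorem}\label{rounds}
The \PEW{} problem for recursively balanced policies is solvable in time
$O^*(m^{O(k)})$. It is W[2]-hard with parameter $k=m-n$, even for utilities in
$\{0,1,2\}$ and $t=2$. For every fixed $\varepsilon>0$, it is NP-complete when
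$k\leq n^\varepsilon$. Unless $\mathrm{FPT}=\mathrm{W[2]}$, there is no growth function
$\lambda$ for which it is solvable in polynomial time when $k\leq\lambda(n)$.
\end{mytheorem}
\myproof
If $k>n$, then $m<2k$ and we can try all policies. If $k=0$, we need only a perfect
matching and Lemma~\ref{policy}. Otherwise there are two rounds. Guess the set $T$ of
$k$ real items left after the first round, and the first $k$ agents of the second round,
in order. This determines the utility $s_i$ that each agent gains in the second round.
Join $i$ to $g\in M\setminus T$ if $i$ ranks $g$ above all of $T$ and
$u_i(g)+s_i\geq t$. A successful policy consistent with the guess gives a perfect
matching. Conversely, given a perfect matching, apply Lemma~\ref{policy} to
$M\setminus T$. In the resulting order, every agent picks an item ranked at least as high
as its matched item, and so above all of $T$. The presence of $T$ therefore changes no
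pick, and this order is a suitable first round.

For hardness, we reduce from \textsc{Hitting Set}. We are given a family $\mathcal S$ of
subsets of $V$ and an integer $1\leq k\leq|V|$, and ask whether some $k$-element set
$T\subseteq V$ meets every $S\in\mathcal S$. We discard each $S$ with
$|V\setminus S|<k$, since every $T$ meets it. There is an item for each $v\in V$, and
there are $k$ spare items. The agents and the remaining items are as follows.
\begin{itemize}
\item For each $v\in V$, a {\em selector} values item $v$ and every spare item at $2$.
\item For each $S\in\mathcal S$, there are $|V\setminus S|$ items, called $S$-items. Of
these, $k-1$ are {\em high} and the rest are {\em low}. For each $v\in V\setminus S$, a
{\em checker} $(S,v)$ values item $v$ and every $S$-item at $2$.
\item There are $k$ {\em collectors}, each with a private item. A collector values its
private item and every item of $V$ at $1$.
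\end{itemize}
All other utilities are zero. All agents break ties in the same way: private, spare and
high items come first, then $V$, and then low items. We have $m=n+k$ and $k\leq n$, so
there are two rounds.

Let $T$ be a hitting set of size $k$. In the first round, the selectors of $T$ take the
spare items, and then the other selectors take the items of $V\setminus T$. For each $S$,
the checkers $(S,v)$ with $v\in T$ go next. There are at most $k-1$ of them, so they take
high items. The other checkers of $S$, whose items in $V$ are gone, take the remaining
$S$-items. The collectors go last and take their private items. The second round reverses
the first, so the collectors take $T$. Every agent has utility $2$.

Conversely, suppose a recursively balanced policy gives every agent utility at least $2$.
Each collector needs two real items, and each other agent needs one. As $m=n+k$, these
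numbers are exact, and every real item has positive utility for its holder. So no private
item is taken by another agent, and each collector picks its private item in the first
round. The $k$ real items left after that round go to the collectors, and hence form a set
$T\subseteq V$. Suppose that $T$ misses some $S\in\mathcal S$. Each of the $k$ checkers
$(S,v)$ with $v\in T$ passed over item $v$ in the first round, and so picked a high
$S$-item. There are only $k-1$ such items, a contradiction. Thus $T$ is a hitting set.

The reduction takes polynomial time and preserves the parameter. It also survives padding,
with the new agents picking first in the policy above. Padding until
$n\geq k^{1/\varepsilon}$, or until $\lambda(n)\geq k$, gives the last two claims.
\myqed

\section{Balanced alternating policies}

Here the order of the first round determines the whole policy. The classification is the
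same as for recursively balanced policies.

\begin{mytheorem}\label{alternating}
Theorem~\ref{rounds} also holds for balanced alternating policies.
\end{mytheorem}
\myproof
The policy built from a hitting set above is balanced alternating, and the converse covers
all recursively balanced policies. So the hardness results carry over. For the algorithm,
only the case $1\leq k\leq n$ changes. Guess the last $k$ agents of the first round, in
order, and the set $T$ of $2k$ real items that remain when they start. They pick all of
$T$, and we check that each reaches $t$. We then match the other $n-k$ agents to
$M\setminus T$ as before, with $s_i=0$.
\myqed

\section{Two agents}

Aziz {\it et al.}\ close by asking how hard it is to obtain a Pareto efficient allocation
from a recursively balanced policy. Two agents suffice to reach the second level of the
polynomial hierarchy. We build on the known connection between Pareto improvements for two
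agents and subset sums (see Aziz {\it et al.}\ 2016).

\begin{mytheorem}\label{pareto}
Deciding whether some recursively balanced policy returns a Pareto efficient allocation is
$\Sigma_2^p$-complete, even for two agents, when utilities are given in binary.
\end{mytheorem}
\myproof
We ask whether there is a policy whose outcome no allocation improves, so the problem is in
$\Sigma_2^p$. We reduce from \textsc{Generalized Subset Sum}. Given integer vectors $a,b$
of lengths $p,q\geq1$ and an integer $T$, this asks whether there is an $x\in\{0,1\}^p$
such that $a\cdot x+b\cdot y\neq T$ for all $y\in\{0,1\}^q$. It is $\Sigma_2^p$-complete
(Berman {\it et al.}\ 2002; see Schaefer and Umans 2002). By complementing variables, we may
suppose that $a,b\geq0$. We may then suppose that $T\geq0$, as otherwise the answer is yes.

Put $K=1+T+\sum_ja_j+2\sum_ib_i$, and $K_j=5^jK$ for $j\in[p+q]$. There are $p+q$ groups of
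ordinary items, which both agents value alike. Group $j\leq p$ has two items, worth
$K_j+a_j$ and $K_j$. Group $p+i$ has four items, two worth $K_{p+i}+b_i$ and two worth
$K_{p+i}$. There are also two special items, $s$ and $s'$. Agent 1 values $s$ at
$T+\sum_{j=1}^{p+q}K_j$, and agent 2 values it at $1/2$ more. Agent 1 values $s'$ at zero,
and agent 2 values it above all other items together. Doubling makes the utilities integers.

In either order, the first round gives $s$ to agent 1 and $s'$ to agent 2. The later rounds
go through the groups in decreasing order of index. From group $p+i$, each agent receives
utility $2K_{p+i}+b_i$. From group $j\leq p$, agent 1 receives $K_j+(1-x_j)a_j$, where
$x_j=1$ if agent 2 starts that round and $x_j=0$ otherwise. Every $x$ arises from some
policy. The utility of agent 1 is
\[
u=\sum_{j=1}^p(2K_j+a_j)+\sum_{i=1}^q(3K_{p+i}+b_i)+T-a\cdot x .
\]

A Pareto improvement must leave $s'$ with agent 2. It must also raise the total utility, and
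so it moves $s$ to agent 2. The total then rises by exactly $1/2$. As the utility of agent 1
is an integer, an improvement exists iff some set of ordinary items is worth exactly $u$.

A set with $n_j$ items from group $j$ is worth $\sum_jn_jK_j+\rho$, where $0\leq n_j\leq4$
and $0\leq\rho<K$. Such a representation is unique. Since
$0\leq T+\sum_j(1-x_j)a_j+\sum_ib_i<K$, a set worth $u$ must contain both items of every
group $j\leq p$ and three items of every other group. The values of these sets are exactly
\[
\sum_{j=1}^p(2K_j+a_j)+\sum_{i=1}^q(3K_{p+i}+b_i)+b\cdot y,\qquad y\in\{0,1\}^q .
\]
Hence the outcome is Pareto efficient iff $a\cdot x+b\cdot y\neq T$ for all $y$.
\myqed

\begin{table}[tb]
\centering\small
\begin{tabular}{|l|c|c|}\hline
 & all policies, balanced & recursively balanced, balanced alternating\\ \hline
$k=O(1)$ & P & P\\ \hline
$k=O(\log n)$ & RP & not in P unless $\mathrm{FPT}=\mathrm{W[2]}$\\ \hline
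$k\leq\lambda(n)\log_2 n$ & not in P unless $\mathrm{FPT}=\mathrm{W[1]}$
 & not in P unless $\mathrm{FPT}=\mathrm{W[2]}$\\ \hline
$k\leq n^\varepsilon$ & NP-complete & NP-complete\\ \hline
parameter $k$ & randomized time $O^*(2^{O(k)})$ & W[2]-hard\\ \hline
\end{tabular}
\caption{\PEW{} with surplus $k=m-n$. Here $\lambda$ is any growth function and
$\varepsilon>0$ is any constant.}\label{summary}
\end{table}

\section{Other related work}

Over all policies, maximizing egalitarian welfare is the max-min allocation problem.
Bez\'akov\'a and Dani (2005) show that it is NP-hard to approximate within a factor below
$2$. Given such hardness, NP-completeness at surplus $n^\varepsilon$ needs only padding. The
main content of Theorems~\ref{main} and~\ref{lower} is the logarithmic threshold. Besides the
work of Lim, Neoh and Teh (2026) on goods, Teh (2026) studies fair and efficient allocation of
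chores with bounded surplus. In both papers, the surplus appears in the degree of the
polynomial for general additive preferences. Flammini and Gilbert (2019) study the
parameterized complexity of sequential allocation when an agent, rather than the chair, acts
strategically.

The use of squares that vanish in characteristic two goes back to the multilinear detection
algorithms of Koutis (2008) and Williams (2009). Eiben, Koana and Wahlstr\"om (2023) extend
this approach to linear matroid constraints. Our random test and the sieve in Step~3 are
standard tools from this line of work, and the pruning in Step~4 follows Marx (2009) and Fomin
{\it et al.}\ (2016). Step~2 applies the usual proof of the formal implicit function theorem
in this algebra. What we add is its use to remove a whole matching, even though matched agents
may end up with several items, together with the sampling that accommodates large utilities.
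Lassota, {\L}ukasiewicz and Polak (2022) give a single exponential algorithm for another
problem close to matching, vector bin packing with few small items. There the exceptional items
are known in advance, whilst here any item may belong to a larger bundle.

We do not assume the Exponential Time Hypothesis, whose refutation has been announced (OpenAI
2026). Nor do we assume the Set Cover Conjecture, refuted by Chen, Mao and Zhang (2026) and by
Koana, Kumabe and Nederlof (2026). Their algorithms concern small sets. We know of no
$O^*((2-\varepsilon)^{|U|})$ algorithm for the unrestricted sets in Remark~\ref{cover}.

\section{Conclusions}

We have studied possible egalitarian welfare between the cases $m=n$ and $m=2n$.
Table~\ref{summary} collects the results. With unrestricted or balanced policies, randomized
polynomial time reaches a logarithmic surplus, and goes no further unless \textsc{Clique} has a
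randomized fixed-parameter algorithm. With policies that proceed in rounds, polynomial time
stops at constant surplus unless $\mathrm{FPT}=\mathrm{W[2]}$. We have also classified
necessary utilitarian welfare over all policies, and the existence of a recursively balanced
policy with a Pareto efficient outcome. Two questions about Theorem~\ref{main} remain. Can it
be derandomized? And can the factor $4^{m-n}$ be lowered to $2^{m-n}$?

\section{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Aziz, H.; Bir\'o, P.; Lang, J.; Lesca, J.; and Monnot, J. 2016. Efficient reallocation
under additive and responsive preferences. arXiv:1604.01091.
\item Aziz, H.; Kalinowski, T.; Walsh, T.; and Xia, L. 2015. Welfare of sequential allocation
mechanisms for indivisible goods. arXiv:1511.08280.
\item Berman, P.; Karpinski, M.; Larmore, L.; Plandowski, W.; and Rytter, W. 2002. On the
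complexity of pattern matching for highly compressed two-dimensional texts. {\em Journal of
Computer and System Sciences} 65(2).
\item Bez\'akov\'a, I., and Dani, V. 2005. Allocating indivisible goods. {\em SIGecom
Exchanges} 5(3).
\item Bj\"orklund, A.; Husfeldt, T.; and Koivisto, M. 2009. Set partitioning via
inclusion-exclusion. {\em SIAM Journal on Computing} 39(2).
\item Brams, S., and King, D. 2005. Efficient fair division: Help the worst off or avoid envy?
{\em Rationality and Society} 17(4).
\item Chakrabarty, D.; Chuzhoy, J.; and Khanna, S. 2009. On allocating goods to maximize
fairness. In {\em Proceedings of FOCS}.
\item Chen, L.; Mao, Y.; and Zhang, G. 2026. Refuting the Set Cover Conjecture via decision
sparsification. arXiv:2612.05587.
\item Downey, R., and Fellows, M. 1999. {\em Parameterized Complexity}. Springer.
\item Eiben, E.; Koana, T.; and Wahlstr\"om, M. 2023. Determinantal sieving. arXiv:2304.02091.
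\item Flammini, M., and Gilbert, H. 2019. Parameterized complexity of manipulating sequential
allocation. arXiv:1909.08920.
\item Fomin, F.; Lokshtanov, D.; Panolan, F.; and Saurabh, S. 2016. Efficient computation of
representative families with applications in parameterized and exact algorithms. {\em Journal
of the ACM} 63(4).
\item Koana, T.; Kumabe, S.; and Nederlof, J. 2026. Subexponential-time algorithms for $k$-Set
Cover and Hamiltonicity via containers. arXiv:2612.05927.
\item Koutis, I. 2008. Faster algebraic algorithms for path and packing problems. In
{\em Proceedings of ICALP}.
\item Lassota, A.; {\L}ukasiewicz, A.; and Polak, A. 2022. Tight vector bin packing with few
small items via fast exact matching in multigraphs. arXiv:2203.10077.
\item Lim, E.; Neoh, T.~Y.; and Teh, N. 2026. The cost of EFX: Generalized-mean welfare and
complexity dichotomies with few surplus items. arXiv:2601.12849.
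\item Marx, D. 2009. A parameterized view on matroid optimization problems. {\em Theoretical
Computer Science} 410(44).
\item OpenAI. 2026. The Exponential Time Hypothesis is false. Preprint, github.com/openai/math.
\item Schaefer, M., and Umans, C. 2002. Completeness in the polynomial-time hierarchy: A
compendium. {\em SIGACT News} 33(3). Updated 2008.
\item Schwartz, J. 1980. Fast probabilistic algorithms for verification of polynomial
identities. {\em Journal of the ACM} 27(4).
\item Shapley, L., and Scarf, H. 1974. On cores and indivisibility. {\em Journal of
Mathematical Economics} 1(1).
\item Teh, N. 2026. Computing fair and efficient indivisible chore allocations with bounded
surplus. arXiv:2612.00556.
\item Williams, R. 2009. Finding paths of length $k$ in $O^*(2^k)$ time. {\em Information
Processing Letters} 109(6).
\item Zippel, R. 1979. Probabilistic algorithms for sparse polynomials. In {\em Proceedings of
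EUROSAM}.
\end{list}

\end{document}
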